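# The Optimal Approximation Ratio for Train-and-Test-Robust Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear classification under the Gaussian distribution with arbitrary labels, when an adversary moves every training point by up to $\delta_1$ and every test point by up to $\delta_2$ in an $\ell_q$ norm. Awasthi, Balakrishnan and Vijayaraghavan showed that if $\rho=\delta_1/\delta_2$ is below an absolute constant, then a polynomial-time algorithm achieves robust loss $(1+\alpha)\mathrm{OPT}+\varepsilon$ for some unspecified constant $\alpha$.

We determine the best possible $\alpha$ for every $\rho>0$, up to an absolute constant factor. It is $\Theta\big(\rho/\sqrt{\log(e+\rho)}\big)$. The upper bound is attained in polynomial time for each fixed $\rho$ and every $q\in[1,\infty]$, and it tolerates additional training corruptions in total variation distance. The lower bound holds even with unlimited samples and time.

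## 1. Introduction

The inputs of a classifier can be tampered with at two stages: when the training set is collected, and when the trained model is used. Awasthi, Balakrishnan and Vijayaraghavan (2022), henceforth ABV, introduced a model that covers both. The learner sees examples that have each been moved by up to $\delta_1$. It is scored by its worst-case loss when clean examples are moved by up to $\delta_2$. The benchmark $\mathrm{OPT}$ is the best such score in the hypothesis class.

Their main algorithmic result (ABV, Theorem 4) concerns homogeneous linear classifiers, Gaussian inputs and arbitrary labels. It gives absolute constants $\alpha,c>0$ and a polynomial-time algorithm with robust loss $(1+\alpha)\mathrm{OPT}+\varepsilon$ whenever $\delta_1\le c\delta_2$. This $\alpha$ does not shrink as the training data become cleaner. For larger $\delta_1$, running their algorithm with an inflated test radius gives a ratio linear in $\delta_1/\delta_2$. ABV also analyze an idealized procedure, Robust-ERM, whose guarantee implies the ratio $1+2\delta_1/\delta_2$ here. They give no efficient implementation of it.

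**Question:** *How small can $\alpha$ be as a function of $\rho=\delta_1/\delta_2$, and can this value be reached in polynomial time?*

**Our Contributions.** We show that the optimal $\alpha$ is of order
$$\psi(\rho):=\frac{\rho}{\sqrt{\log(e+\rho)}},$$
and that it can be reached in polynomial time for each fixed $\rho$ (Theorems 4 and 10). The table lists the approximation ratios, with $\gamma>0$ an arbitrary constant.

| | ABV, efficient | ABV, Robust-ERM | This paper, efficient | This paper, lower bound |
|---|---|---|---|---|
| $\rho\le 2$ | $O(1)$ | $1+2\rho$ | $1+2\rho+\gamma$ | $1+\Omega(\rho)$ |
| $\rho\ge2$ | $O(\rho)$ | $1+2\rho$ | $O(\rho/\sqrt{\log\rho})$ | $\Omega(\rho/\sqrt{\log\rho})$ |

**Matching Robust-ERM in polynomial time.** In Section 3 we match the guarantee of Robust-ERM within any factor $1+\gamma$, for all $\delta_1$ and $\delta_2$. The algorithm rounds a sum-of-squares relaxation of robust loss minimization on the corrupted sample. That sample need not look Gaussian, and we do not claim to minimize the loss on it. We show instead that the relaxation also bounds the loss on the unseen clean sample, where Gaussian analysis applies.

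**Large train-time perturbations.** In Section 4 we go below the Robust-ERM bound. A perturbation can hide a small rotation of the classifier only on points near the origin. Counting only errors of large negative margin exploits the remaining points and saves a factor $\sqrt{\log\rho}$. Section 5 shows that no more can be saved.

**Comparison to related work.** To our knowledge, the theorem of ABV is the best previous efficient guarantee in this model. With clean training inputs, Zou et al. (2021) obtain ratio $O(1)$ for $q=2$ and $O(n^{1/4})$ for $q=\infty$ by adversarial training, in dimension $n$. Lange and Vasilyan (2025) and Lange et al. (2026) treat Euclidean test perturbations for broader distributions or classes. They are improper and lose a constant factor in the boundary volume.

Without any perturbation, approximation schemes are known (Daniely, 2015; Diakonikolas et al., 2021). See Tikhonov and Vasilyan (2026) and arXiv:2612.46328 for recent proper learners. Klivans et al. (2026) obtain the optimal error, improperly, when a fraction of the training set is replaced. These results do not cover perturbations of every training point. Combined local and global corruptions have been studied for distribution learning and mean estimation (Nietert et al., 2024; Pittas and Pensia, 2024).

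We borrow several tools. Localization is from Awasthi et al. (2014), and Daniely (2015) combined it with polynomial approximation. Replacing part of the weight vector by fresh Gaussian noise appears in Diakonikolas et al. (2021). Our Lemma 12 is a pseudo-expectation version of the fact that most projections are Gaussian (Diaconis and Freedman, 1984). It uses one-sided polynomial approximations of the kind in Diakonikolas et al. (2010). The relaxation is that of Lasserre (2001), with one indicator per example as in robust estimation (Hopkins and Li, 2018; Kothari et al., 2018). Rounding by conditioning and independent sampling is due to Barak et al. (2011).

## 2. Preliminaries and Definitions

Fix $n\ge2$, $q\in[1,\infty]$ and $\varepsilon\in(0,1/100]$. We write $\|\cdot\|$ for the Euclidean (or Frobenius) norm and $\|\cdot\|_*$ for the $\ell_{q^*}$ norm, where $1/q+1/q^*=1$. Constants in $O(\cdot)$ are absolute. As is customary for sum-of-squares algorithms, we use real arithmetic and treat convex programs, including semidefinite ones, as solved exactly in polynomial time.

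The clean distribution $P^*$ on $\mathbb R^n\times\{\pm1\}$ has marginal $N(0,I)$ and arbitrary labels. For $(x,y)\sim P^*$ put $X=yx$. The law of $X$ has density at most $2$ with respect to $N(0,I)$.

**Definition 1 (Train corruptions)** *A distribution $\widetilde P$ is a $(\delta_1,\tau)$-corruption of $P^*$ if $(x,y)\sim P^*$ and $(\tilde x,\tilde y)\sim\widetilde P$ can be coupled so that, with probability at least $1-\tau$, both $\tilde y=y$ and $\|\tilde x-x\|_q\le\delta_1$.*

The case $\tau=0$ is the Wasserstein $W_\infty(\ell_q)$ model of ABV. A positive $\tau$ adds corruptions in total variation distance. We write $\widetilde X=\tilde y\tilde x$. In the analysis, each observed $\widetilde X_i$ comes with its coupled clean example $X_i$. Our algorithms know $\delta_1$ and $\delta_2$, but not $\tau$.

### 2.1. Definition of Robustness

**Definition 2 (Margin loss and robust loss)** *For $w\ne0$, $t\in\mathbb R$ and $\delta\geq 0$, let*
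$$L(w,t)=\mathbb P[\langle w,X\rangle<t],\qquad R(w,\delta)=L(w,\delta\|w\|_*),\qquad \eta(\delta)=\min_{\|w\|=1}R(w,\delta).$$
*The benchmark is $\mathrm{OPT}=\eta(\delta_2)$.*

By Hölder's inequality, $R(w,\delta)$ is the worst error of $\mathrm{sgn}\langle w,\cdot\rangle$ under test perturbations of size $\delta$ (ABV, Claim 6). It is invariant under positive scaling of $w$. For $\bar w\in\mathbb R^{n+1}$, we define $L(\bar w,t)$ by appending an independent standard Gaussian coordinate to $x$. The next lemma applies in that dimension too.

**Lemma 3** *Let $\|w\|,\|w'\|\ge1/2$.*

*(a) $L(w,t+h)\le L(w,t)+2h$ for all $h\ge0$.*

*(b) For $t\ge0$ and $\lambda\ge1$, $L(w,\lambda t)\le\lambda L(w,t)$. If $\|w\|=1$ and $L(w,t)\le1/2$, then $t\le2L(w,t)$.*

*(c) $|L(w,t)-L(w',t)|=O(\|w-w'\|)$ for all $t$.*

*(d) $|L(w,0)-L(w',0)|\le\angle(w,w')/\pi\le L(w,0)+L(w',0)$.*

**Proof** Part (a) holds because $\langle w,X\rangle$ has density at most $2$.

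For (b), let $B(t)=\mathbb P[|\langle w,x\rangle|<t]$, so that $B(t)\le L(w,t)$. Since $B$ is concave and $B(0)=0$,
$$L(w,\lambda t)-L(w,t)\le B(\lambda t)-B(t)\le(\lambda-1)B(t).$$
For unit $w$ we also have $B(t)\ge t/2$ whenever $B(t)\le1/2$.

For (c), rotating $w$ by an angle $\varphi$ changes the set $\{\langle w,x\rangle<t\}$ on Gaussian measure at most $\varphi/\pi$. Scaling $w$ by $\lambda$ changes it on measure at most $|\log\lambda|$.

Part (d) holds because the two classifiers disagree with probability exactly $\angle(w,w')/\pi$. ∎

### 2.2. Population setting

Robust-ERM minimizes the robust loss on $\widetilde P$ at radius $\delta_1+\delta_2$. For $\tau=0$, its output satisfies $R(w,\delta_2)\le\eta(\delta_2+2\delta_1)$ (ABV, Claim 3). By Lemma 3(b),
$$\eta(\delta_2+2\delta_1)\le(1+2\rho)\,\mathrm{OPT}.\tag{1}$$

## 3. Computationally efficient classification with the optimal ratio

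The following is our main result.

**Theorem 4** *There are an absolute constant $C$ and an algorithm with the following property. Let $\delta_1,\delta_2>0$ and $\rho=\delta_1/\delta_2$. Given i.i.d. samples from any $(\delta_1,\tau)$-corruption of $P^*$, the algorithm uses $(n/\varepsilon)^{\mathrm{poly}(\rho+1/\rho)}$ samples and time. With probability at least $2/3$ it outputs $w$ such that*
$$R(w,\delta_2)\le\big(1+C\psi(\rho)\big)(\mathrm{OPT}+2\tau)+\varepsilon.$$

Let $\rho_0$ be a large absolute constant. The case $\rho>\rho_0$ is proved in Section 4. The case $\rho\le\rho_0$ follows from (1) and the next theorem with $\gamma=\min(\rho,1)$, since then $(1+\gamma)(1+2\rho)\le1+5\rho$.

**Theorem 5** *Let $\delta_1,\delta_2\ge0$ and $\gamma\in(0,1]$. Given i.i.d. samples from any $(\delta_1,\tau)$-corruption of $P^*$, one can find in time $(n/\varepsilon)^{\mathrm{poly}(1/\gamma)}$, with probability at least $4/5$, a vector $w$ such that*
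$$R(w,\delta_2)\le(1+\gamma)\big(\eta(\delta_2+2\delta_1)+2\tau\big)+\varepsilon.$$

The algorithm keeps a guess $w_0$ and optimizes over vectors at distance $r$ from the line $\mathbb Rw_0$, with additive error $O(\gamma r)$. Each solution is a better guess, until $r$ is of the order of the target loss. At that point the additive error is a multiplicative one. We describe the algorithm here, and analyze its subroutine in Appendices A and B.

**Slices.** Let $N=\lceil\sqrt n/\varepsilon\rceil$ and $G=\frac1N\mathbb Z\cap[-1,1]$. Rounding a vector of $[-1,1]^n$ toward zero into $G^n$ moves it by at most $\varepsilon$ and increases none of its $\ell_p$ norms.

Given $w_0\in G^n$, a *slice* is a nonempty set
$$\{w:\|w\|^2=\nu_1,\ \langle w,w_0\rangle=\nu_2\},\qquad \nu_1,\nu_2\in N^{-2}\mathbb Z\cap[-1,1],\quad \nu_1\ge3/4.$$
There are $O(N^4)$ slices. Put $E=w_0^\perp$, which is $\mathbb R^n$ when $w_0=0$. The points of a slice have the form $w=v+ru$, where $v\in\mathbb Rw_0$ and the *radius* $r\geq0$ are fixed, and $u$ is a unit vector in $E$.

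**The relaxation.** Given $m$ examples, take variables $(w,b)\in G^n\times\{0,1\}^m$. A function has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ of these $n+m$ variables.

A *pseudo-expectation* of degree $D$ is a linear functional $\widetilde{\mathbb E}$ on functions of degree at most $D$, with $\widetilde{\mathbb E}1=1$ and $\widetilde{\mathbb E}g^2\ge0$ whenever $2\deg g\le D$. It *satisfies* $h\ge0$ if $\widetilde{\mathbb E}[g^2h]\ge0$ whenever $2\deg g+\deg h\le D$. It satisfies $h=0$ if $\widetilde{\mathbb E}[gh]=0$ whenever $\deg g+\deg h\le D$. Finding one is a semidefinite program of size $((n+m)N)^{O(D)}$. Positivity on squares implies the Cauchy–Schwarz inequality.

For each $j$, the numbers $\pi_{j,a}=\widetilde{\mathbb E}\mathbf 1\{w_j=a\}$ form a probability distribution on $G$. *Conditioning* on $w_j=a$ replaces $\widetilde{\mathbb E}$ by $g\mapsto\widetilde{\mathbb E}[g\mathbf 1\{w_j=a\}]/\pi_{j,a}$. An indicator is its own square, so conditioning preserves all constraints and lowers the degree by at most $2$.

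For a slice, a norm bound $\kappa$, a margin $t\in\mathbb R$ and an integer $M$, we impose:

- (C1) $\|w\|^2=\nu_1$ and $\langle w,w_0\rangle=\nu_2$.
- (C2) $\sum_j|w_j|^{q^*}\le\kappa^{q^*}$. If $q^*=\infty$, we impose $|w_j|\le\kappa$ for every $j$ instead.
- (C3) $(1-b_i)\big(\langle w,\widetilde X_i\rangle-t-\delta_1\kappa\big)\ge0$ for every $i$.
- (C4) $\sum_ib_i\le M$.

> **ROUND**(slice, $\kappa$, $t$). Write $u=(w-v)/r$.
>
> 1. Find the least $M\in\{0,\dots,m\}$ for which some degree-$D$ pseudo-expectation $\widetilde{\mathbb E}$ satisfies (C1)–(C4). If there is none, discard this call. Set $\hat\ell=M/m$.
> 2. Call $(j,a)$ *likely* if $\pi_{j,a}\ge\beta^2/(n|G|)$. While possible, condition on a likely pair of one of two kinds:
>    - (i) $j$ has not been conditioned on, and $(a-v_j)^2>\beta r^2$;
>    - (ii) the conditioning increases $\|\widetilde{\mathbb E}u\|^2$ by at least $\beta^2$.
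> 3. Set $\mu=\widetilde{\mathbb E}u$ and $\bar w=\big(v+r\mu,\ r\sqrt{1-\|\mu\|^2}\big)\in\mathbb R^{n+1}$.
> 4. Draw $\lceil10/\gamma\rceil$ vectors with independent coordinates $w_j\sim\pi_{j,\cdot}$. Let $\hat w$ be the first with $\|\hat w\|_*\le(1+\gamma)\kappa$, or an arbitrary vector if there is none.
> 5. **Output:** $(\hat\ell,\bar w,\hat w)$.

Figure 1: Solving and rounding the relaxation on one slice.

If $r=0$, the slice is the single point $v$. The call is then discarded if $\|v\|_*>\kappa$. Otherwise it returns $\hat w=v$, $\bar w=(v,0)$, and the fraction $\hat\ell$ of examples with $\langle v,\widetilde X_i\rangle<t+\delta_1\kappa$.

**Parameter Settings.** We assume that $\gamma$ is below a small absolute constant. We take $k=O(\gamma^{-12})$ from Lemma 11, $\beta=\gamma^4/(32k^2)$, and $D=2k+10+6\lceil\beta^{-3}\rceil$.

**Proposition 6** *There is an absolute constant $C_0$ such that the following holds. Fix a slice of radius $r$, and fix $\kappa>0$, $t\in\mathbb R$ and $\zeta\in(0,1)$. For a suitable $m=\mathrm{poly}(n^k,1/\varepsilon,1/\zeta)$, with probability at least $1-\zeta$ over the sample:*

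*(a) If the slice contains a point $w\in G^n$ with $\|w\|_*\le\kappa$, then the call is not discarded, and $\hat\ell\le L(w,t+2\delta_1\kappa)+\tau+\varepsilon$.*

*(b) If the call is not discarded, then $L(\bar w,t)\le\hat\ell+\tau+C_0\gamma r+\varepsilon$.*

*(c) If the call is not discarded, then with probability at least $9/10$ over Step 4,*
$$\|\hat w\|\ge1/2,\qquad\|\hat w\|_*\le(1+\gamma)\kappa,\qquad L(\hat w,t)\le L(\bar w,t)+C_0\gamma r.$$

Let $\mathcal K$ be the set of integer powers of $1+\gamma$ in $[n^{-1/2},2n^{1/2}]$.

> **LOCALIZE**$(\widetilde P,\delta_1,\delta_2,\gamma,\varepsilon)$
>
> 1. Set $w_0=0$.
> 2. For $\lceil\log_2(1/\varepsilon)\rceil+1$ rounds:
>    - (a) Draw $m$ fresh examples.
>    - (b) Run ROUND with $t=\delta_2\kappa$, for every slice and every $\kappa\in\mathcal K$.
>    - (c) Select the call with the least *score* $\hat\ell+2C_0\gamma r$.
>    - (d) Let $w_0$ be the first $n$ coordinates of its $\bar w$, rounded toward zero into $G^n$.
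> 3. **Output:** the vector $\hat w$ of the call selected in the last round.

Figure 2: The learning algorithm.

We choose $\zeta$ inverse polynomial in $n/(\gamma\varepsilon)$, so that with probability at least $9/10$ Proposition 6 holds for all calls. We work on this event from now on.

Fix any unit vector $w^*$, and let $w^\circ$ be its rounding toward zero. Choose $\kappa^*\in\mathcal K$ with $\|w^*\|_*\le\kappa^*\le(1+\gamma)\|w^*\|_*$. Put $\Lambda=R(w^*,\delta_2+2\delta_1)+2\tau$.

**Lemma 7** *Let $d=\mathrm{dist}(w^\circ,\mathbb Rw_0)$ at the start of a round. The call selected in that round satisfies*
$$L(\bar w,\delta_2\kappa)+C_0\gamma r\le(1+\gamma)\Lambda+2C_0\gamma d+O(\varepsilon).\tag{2}$$
*Moreover, $d=O(\Lambda+\varepsilon)$ at the start of the last round.*

**Proof** The point $w^\circ$ lies in a slice of radius $d$. By Proposition 6(a) and Lemma 3(b,c), the call with this slice and $\kappa^*$ has score at most
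$$(1+\gamma)R(w^*,\delta_2+2\delta_1)+\tau+2C_0\gamma d+O(\varepsilon).$$
The selected score is no larger, so Proposition 6(b) gives (2).

Let $\varphi$ be the angle between $(w^\circ,0)$ and $\bar w$. By Lemma 3(d) and (2),
$$\varphi\le\pi\big(L(\bar w,0)+L(w^\circ,0)\big)\le2\pi C_0\gamma d+O(\Lambda+\varepsilon).$$
With $\lambda=\|w^\circ\|/\|\bar w\|\le2$, we have $\|(w^\circ,0)-\lambda\bar w\|\le\varphi$. The next value of $d$ is therefore at most $\varphi+2\varepsilon$, which is at most $d/2+O(\Lambda+\varepsilon)$ when $\gamma\le1/(4\pi C_0)$. Initially $d\le1$, and the second claim follows. ∎

**Proof [Proof of Theorem 5]** Let $w^*$ minimize $R(\cdot,\delta_2+2\delta_1)$. With overall probability at least $4/5$, the conclusion of Proposition 6(c) also holds for the output. By Lemma 3(b) and Lemma 7,
$$R(\hat w,\delta_2)\le(1+\gamma)L(\hat w,\delta_2\kappa)\le(1+O(\gamma))\Lambda+O(\varepsilon).$$
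It remains to rescale $\gamma$ and $\varepsilon$ by constants. There are $\mathrm{poly}(n/(\gamma\varepsilon))$ calls. By Claim 13, each takes time $((n+m)N)^{O(D)}=(n/\varepsilon)^{\mathrm{poly}(1/\gamma)}$. ∎

## 4. Computationally efficient classification under large train perturbations

We now let $\rho>\rho_0$ and put $A=\sqrt{(\log\rho)/24}\ge1$. The next lemma shows that a classifier at angle about $s/A$ from a good one already makes many errors of margin $3s$.

**Lemma 8** *Let $s>0$, $\|w^*\|=1$, $L(w^*,0)\le s/\rho$ and $\|w_0-w^*\|\le s$. Suppose that $\|w\|\ge1/2$ and*
$$\mathbb P\big[\langle w,X\rangle<-3s,\ |\langle w_0,X\rangle|\le13As\big]\le2s\rho^{-1/4}.\tag{3}$$
*Then $\angle(w,w^*)<24s/A$.*

**Proof** Suppose that $\varphi=\angle(w,w^*)\ge24s/A$. Then $s\le\pi A/24$, so $7s\le A$ and $8s\le1.05A$. Choose orthonormal coordinates in which $w^*=e_1$ and $w=\|w\|(\cos\varphi,\sin\varphi,0,\dots,0)$. Let
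$$W=\{x:7s<x_1<8s,\ -A-1<x_2<-A\}.$$
Its Gaussian measure is at least $\frac s{2\pi}e^{-3A^2}=\frac s{2\pi}\rho^{-1/8}$.

On $W$ we have $x_1\cos\varphi+x_2\sin\varphi\le-7s$. Indeed, for $\varphi\le\pi/2$ the left side is at most $8s-2A\varphi/\pi\le 8s-48s/\pi$. For $\varphi>\pi/2$ it is at most $-7s(|\cos\varphi|+\sin\varphi)$. Hence $\langle w,x\rangle<-3s$ on $W$.

Also $\|(x_1,x_2)\|\le4A$ on $W$. The other coordinates contribute to $\langle w_0,x\rangle$ an independent centered Gaussian of variance at most $s^2$. So at least half the measure of $W$ satisfies $|\langle w_0,x\rangle|\le8s+4As+s\le13As$.

A point of $W$ with $y=-1$ is an error of $w^*$, and a point with $y=1$ has $X=x$. The probability in (3) is thus at least $\frac s{4\pi}\rho^{-1/8}-s/\rho$. This contradicts (3) when $\rho_0$ is large. ∎

**Proof [Proof of Theorem 4 for $\rho>\rho_0$]** Run Figure 2 with $\gamma=1/\rho$, and make two changes in the last round. Use the negative margin $t=-2\delta_1\kappa$, and use the score $\hat\ell+2C_0\gamma r+\delta_2\kappa$.

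Let the unit vector $w^*$ attain $\mathrm{OPT}$, and put $U=\mathrm{OPT}+2\tau+\varepsilon$. We may assume $\mathrm{OPT}\le1/2$, since otherwise any output is acceptable. Lemma 3(b) then gives $\delta_2\kappa^*\le4U$ and $\Lambda\le3\rho U$. By Lemma 7, the last round starts with $\gamma d=O(U)$.

By Proposition 6(a), the call with $\kappa^*$ and the slice of $w^\circ$ has score at most
$$L(w^\circ,0)+\tau+\varepsilon+2C_0\gamma d+\delta_2\kappa^*=O(U).$$
By parts (b) and (c), with overall probability at least $4/5$ the output satisfies
$$L(\hat w,-2\delta_1\kappa)+\delta_2\kappa\le C_1U$$
for an absolute constant $C_1\ge1$.

Put $s=C_1\rho U$. Then $\delta_1\kappa\le s$, so $L(\hat w,-3s)\le s/\rho$. Also $L(w^*,0)\le s/\rho$. Lemma 8, with $w^*$ in the role of $w_0$, gives $\angle(\hat w,w^*)<24s/A$. By Lemma 3(a,d),
$$R(\hat w,\delta_2)\le\mathrm{OPT}+\frac{24s}{\pi A}+2\delta_2\|\hat w\|_*=O(\psi(\rho)U).$$
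Running the algorithm with $\varepsilon/(C\rho)$ in place of $\varepsilon$ completes the proof. ∎

**An exponent independent of $\rho$.** Suppose that train perturbations change the margin of the optimal classifier by at most a small constant. Then the last round can be replaced by convex optimization. See Appendix C for the proof.

**Theorem 9** *Let $\tau=0$, and suppose that $\delta_1\|w^*\|_*\le1/100$ for some unit vector $w^*$ attaining $\mathrm{OPT}$. For every $\rho>0$, one can achieve $R(w,\delta_2)\le O(1+\psi(\rho))\,\mathrm{OPT}+\varepsilon$ with probability at least $2/3$ in time $\big(n(1+\rho)/\varepsilon\big)^{O(1)}$.*

## 5. A matching lower bound

**Theorem 10** *There is an absolute constant $c>0$ such that the following holds for all $n\ge2$, $q\in[1,\infty]$, $\delta_1\in(0,1]$ and $\delta_2\in(0,1/4000]$. There are two clean distributions $P_+,P_-$ with a common $(\delta_1,0)$-corruption, and an $\varepsilon>0$, such that no $w$ satisfies*
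$$R(w,\delta_2)\le(1+c\psi(\rho))\,\mathrm{OPT}+\varepsilon$$
*for both. Hence every learner that outputs a linear classifier violates this bound with probability at least $1/2$ on one of them.*

**Proof** Put $t=\delta_2$, $S=\sqrt{2\log(100(1+\rho))}$ and $\omega=\delta_1/(2S)$. For unit $w$ let
$$g_w(x)=\mathbf 1\{\langle w,x\rangle\ge t\}-\mathbf 1\{\langle w,x\rangle\le-t\}.$$
Let $\widetilde P$ have marginal $N(0,I)$ and $\mathbb E[y\mid x]=g_{e_1}(x)$. To obtain $P_\pm$, rotate $(x_1,x_2)$ by $\pm\omega$ whenever $x_1^2+x_2^2\le S^2$, and keep the label. This map preserves $N(0,I)$. It moves each point by at most $\sqrt2\,\omega S\le\delta_1$ in every $\ell_q$ norm.

Let $w_\pm=(\cos\omega,\pm\sin\omega,0,\dots,0)$. The conditional mean $f_\pm$ of the label under $P_\pm$ equals $g_{w_\pm}$ inside the disc and $g_{e_1}$ outside it. Norms of functions below are in $L^2(N(0,I))$. Put $B=\mathbb P[|x_1|<t]\le t$. Since $\|f_\pm\|=\|g_w\|$, under $P_\pm$ we have
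$$L(w,t)=B+\tfrac12\mathbb E[g_w^2-g_wf_\pm]=B+\tfrac14\|g_w-f_\pm\|^2.\tag{4}$$

Take unit vectors $w,w'$ at angle $\varphi$, and a circle centered at the origin in their plane. On this circle, $g_w$ equals $1$ on an arc of some angle $\ell\le\pi$ and $-1$ on the opposite arc. The average of $|g_w-g_{w'}|$ over the circle is therefore $\frac2\pi\min(\varphi,\ell)$. If the radius is at least $2t$, then $\ell\ge2\pi/3$. So the average of $(g_w-g_{w'})^2$ is always at most $2\varphi$, and it is at least $0.4\varphi$ when the radius is at least $2t$.

A standard planar Gaussian has norm below $2t$ with probability at most $2t^2$. It has norm above $S$ with probability $1/(100(1+\rho))$. Consequently,
$$\|g_{w_\pm}-f_\pm\|^2\le\frac{\omega}{50(1+\rho)},\qquad\|f_\pm-g_{e_1}\|^2\le2\omega,$$
$$\|f_+-f_-\|^2\ge\frac{2\omega}3,\qquad\|g_w-g_{e_1}\|^2\ge\frac{\angle(w,e_1)}3.$$

We have $\|w_\pm\|_*\le1+\omega$. By (4) and Lemma 3(a), both distributions satisfy
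$$\mathrm{OPT}\le B+\frac{\omega}{200(1+\rho)}+2t\omega\le\min\Big\{B+\frac\omega{100},\ 3t\Big\}.$$

Now fix a unit vector $w$, and let $\varphi=\angle(w,e_1)$. Choose the sign that maximizes $Q=\|g_w-f_\pm\|^2$. The triangle inequality gives $Q\ge\omega/6$ and $\varphi\le3(2Q+4\omega)\le78Q$. Also $\|w\|_*\ge|w_1|\ge1-\varphi$. Under the chosen distribution,
$$R(w,\delta_2)\ge L(w,t)-2t\varphi\ge B+\frac Q4-156\,tQ\ge B+\frac{\omega}{30}.$$
Therefore
$$R(w,\delta_2)>\mathrm{OPT}+\frac\omega{50}\ge\Big(1+\frac\omega{300t}\Big)\mathrm{OPT}+\frac\omega{100}.$$
Finally, $\omega/t=\rho/(2S)=\Omega(\psi(\rho))$. Take $\varepsilon=\omega/100$. ∎

## 6. Discussion

Theorems 4 and 10 determine the best $\alpha$ up to a constant factor. The leading constant remains open. In particular, we do not know whether $1+2\rho$ is optimal to first order as $\rho\to0$.

The exponent in Theorem 4 is a large polynomial in $\rho+1/\rho$, and we have not optimized it. It would be useful to know whether the assumption in Theorem 9 can be removed. Lemma 12 relies on the Gaussian marginal, so other input distributions would need a different analysis of the rounding.

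## Appendix A. Polynomial Approximation: Lemmas for Section 3

We use three classical facts about univariate polynomials.

- **Jackson.** A $K$-Lipschitz function on $[-T,T]$ is uniformly within $O(KT/k)$ of a polynomial of degree at most $k$. The polynomial can be chosen to depend continuously on the function.
- **Chebyshev.** A polynomial of degree at most $k$ that is bounded by $1$ in absolute value on $[-T,T]$ is bounded by $|2z/T|^k$ outside this interval.
- **Markov–Lukács.** A polynomial of degree at most $k$ that is nonnegative on $\mathbb R$ is a sum of squares. One that is nonnegative on $[\theta,\infty)$ equals $S_0+(z-\theta)S_1$, where $S_0,S_1$ are sums of squares and have degree at most $k$.

Norms and standard deviations of univariate functions are taken under $N(0,1)$.

**Lemma 11** *There are an even $k=O(\gamma^{-12})$ and a measurable family $(p_\theta)_{\theta\in\mathbb R}$ of polynomials of degree at most $k$ such that $p_\theta(z)\le\mathbf 1\{z<\theta\}$ for all $z$, and*
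$$\mathrm{gap}(\theta):=\|\mathbf 1\{\cdot<\theta\}-p_\theta\|_{L^2}\le2\min(\gamma^2,\theta^{-2}).$$
*Moreover, $\|p_\theta\|_{L^2}\le2$ and $\mathrm{sd}(p_\theta)\le4\min(1,\theta^{-2})$.*

**Proof** For $\theta\ge1/\gamma$ take $p_\theta=1-z^2/\theta^2$. For $\theta\le-1/\gamma$ take $p_\theta=0$. In both cases $0\le\mathbf 1\{z<\theta\}-p_\theta\le z^2/\theta^2$, so $\mathrm{gap}(\theta)\le\sqrt3/\theta^2$.

For $|\theta|<1/\gamma$, let $\chi$ equal $1$ up to $\theta-\gamma^4$, equal $0$ from $\theta$ on, and be linear in between. Then $\chi\le\mathbf 1\{\cdot<\theta\}$, and the two are within $\gamma^2$ in $L^2$.

Put $T=8\sqrt k$. Jackson's theorem gives a polynomial $J$ with $|J-\chi|\le\xi=O(\gamma^{-4}k^{-1/2})$ on $[-T,T]$. Choose $k$ so that $\xi\le\gamma^2/4$, and set
$$p_\theta=J-\xi-2(2z/T)^k.$$
By Chebyshev's bound applied to $J/2$, we have $0\le\chi-p_\theta\le2\xi+5(2z/T)^k$ on all of $\mathbb R$. Since $\|z^k\|_{L^2}\le(2k)^{k/2}$, we get $\|\chi-p_\theta\|_{L^2}\le2\xi+5\cdot2^{-k}\le\gamma^2$.

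The last two claims follow from the triangle inequality and $\mathrm{sd}(\mathbf 1\{\cdot<\theta\})\le\min(1/2,\sqrt3/\theta^2)$. ∎

Fix a slice with $r>0$ and a margin $t$. Define
$$\theta(x)=\frac{t-\langle v,x\rangle}r,\qquad F(u)=\mathbb E\big[p_{\theta(X)}(\langle u,X\rangle)\big].$$
Then $F$ is a polynomial of degree at most $k$, and $F(u)\le L(v+ru,t)$.

Let $\Pi$ be the orthogonal projection onto $E$. Define the symmetric Hermite tensors $H_j$ on $E$ by
$$\exp\big(\langle u,z\rangle-\|u\|^2/2\big)=\sum_{j\geq0}\langle u^{\otimes j},H_j(z)\rangle/\sqrt{j!}\,.$$
For a standard Gaussian $z$ on $E$ and symmetric tensors $S,S'$,
$$\mathbb E\big[\langle S,H_j(z)\rangle\langle S',H_l(z)\rangle\big]=\mathbf 1\{j=l\}\langle S,S'\rangle.$$
In particular, $\mathbb E\|H_j(z)\|^2\le n^j$.

Let $\hat p_\theta(j)$ be the coefficients of $p_\theta$ in the orthonormal Hermite basis. For $\mu\in E$ with $\|\mu\|\le1$, the generating function gives
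$$\mathbb E_{g\sim N(0,1)}\,p_\theta\Big(\langle\mu,x\rangle+\sqrt{1-\|\mu\|^2}\,g\Big)=\sum_{j\le k}\hat p_\theta(j)\langle\mu^{\otimes j},H_j(\Pi x)\rangle.\tag{5}$$
Likewise, if $\widetilde{\mathbb E}$ satisfies (C1), then
$$\widetilde{\mathbb E}\,p_\theta(\langle u,x\rangle)=\sum_{j\le k}\hat p_\theta(j)\langle\widetilde{\mathbb E}u^{\otimes j},H_j(\Pi x)\rangle.\tag{6}$$
Indeed, before $\widetilde{\mathbb E}$ is applied, the two sides differ by multiples of $\|u\|^2-1$ and $\langle u,w_0\rangle$ of degree at most $k$. Both of these polynomials are linear combinations of the equations in (C1).

**Lemma 12 (Small covariance acts like Gaussian noise)** *Let $\mu\in E$, $\|\mu\|\le1$ and $\bar w=(v+r\mu,r\sqrt{1-\|\mu\|^2})$. Let $\widetilde{\mathbb E}$ be either a pseudo-expectation of degree at least $2k$ satisfying (C1), or the expectation under a distribution on unit vectors $u\in E$. Suppose that*
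$$\widetilde{\mathbb E}(u-\mu)(u-\mu)^\top\preceq(\gamma/k)^2I.$$
*Then $\widetilde{\mathbb E}F(u)\ge L(\bar w,t)-96\gamma r$. In the second case, we also have $\widetilde{\mathbb E}L(v+ru,t)\le L(\bar w,t)+96\gamma r$.*

**Proof** Let $l<k$, and let $S$ be an $n\times n^l$ matrix with Frobenius norm $1$. By Cauchy–Schwarz,
$$\widetilde{\mathbb E}\langle S^\top(u-\mu),u^{\otimes l}\rangle\le\big(\widetilde{\mathbb E}\|S^\top(u-\mu)\|^2\big)^{1/2}\big(\widetilde{\mathbb E}\|u\|^{2l}\big)^{1/2}\le\gamma/k.$$
Thus $\|\widetilde{\mathbb E}[(u-\mu)\otimes u^{\otimes l}]\|\le\gamma/k$. The identity
$$u^{\otimes j}-\mu^{\otimes j}=\sum_{l=0}^{j-1}\mu^{\otimes(j-1-l)}\otimes(u-\mu)\otimes u^{\otimes l}$$
now gives $\|\widetilde{\mathbb E}u^{\otimes j}-\mu^{\otimes j}\|\le\gamma$ for all $j\le k$.

Let $V(x)$ be (6) minus (5), evaluated at $\theta=\theta(x)$. The terms with $j=0$ cancel. For $x\sim N(0,I)$, the variables $\Pi x$ and $\theta(x)$ are independent. Orthogonality therefore gives
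$$\mathbb E[V(x)^2\mid\theta(x)=\theta]\le\gamma^2\,\mathrm{sd}(p_\theta)^2.$$

The variable $Z=\langle\mu,x\rangle+\sqrt{1-\|\mu\|^2}\,g$ is standard Gaussian and independent of $\theta(x)$. Also, $\langle\bar w,(x,g)\rangle<t$ exactly when $Z<\theta(x)$. Since $X$ has density at most $2$ with respect to $N(0,I)$,
$$L(\bar w,t)-\widetilde{\mathbb E}F(u)\le2\,\mathbb E_{x\sim N(0,I)}\,\phi(\theta(x)),\qquad\phi(\theta):=\mathrm{gap}(\theta)+\gamma\,\mathrm{sd}(p_\theta).$$

By Lemma 11, both $\sup\phi$ and $\int\phi$ are at most $24\gamma$. If $r\ge1/2$, the bound on the supremum proves the first claim. If $r<1/2$, then $\|v\|^2=\nu_1-r^2\ge1/2$. In that case $\theta(x)$ has density at most $r$, and the bound on the integral proves it.

For the second claim, note that the first gives $\widetilde{\mathbb E}L(v+ru,t)\ge L(\bar w,t)-96\gamma r$, for every clean distribution and every $t$. Apply this with the labels negated and with margin $-t$. That change replaces each $L(\cdot,t)$ by $1-L(\cdot,t)$. ∎

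## Appendix B. Rounding the Relaxation: Proof of Proposition 6

If $\|w\|_*\le\kappa$, Hölder's inequality gives
$$L(w,t)-\tau\le\mathbb P\big[\langle w,\widetilde X\rangle<t+\delta_1\kappa\big]\le L(w,t+2\delta_1\kappa)+\tau.\tag{7}$$
For $r=0$, the proposition follows from (7) and Hoeffding's inequality. Assume from now on that $r>0$.

**Claim 13** *Step 2 stops after at most $3\beta^{-3}$ conditionings. At that point, $\Sigma=\widetilde{\mathbb E}(u-\mu)(u-\mu)^\top$ satisfies $\Sigma\preceq2\beta I$. Also $\sum_j\mathrm{Var}(u_j^2)\le2\beta$, where the variances are taken under $\pi_{j,\cdot}$.*

**Proof** A conditioned coordinate stays fixed, and $\sum_j\widetilde{\mathbb E}u_j^2=1$ throughout. So there are at most $1/\beta$ steps of kind (i). Since $0\le\|\widetilde{\mathbb E}u\|^2\le1$, there are at most $\beta^{-2}$ consecutive steps of kind (ii). This proves the bound on the number of steps. The final degree is at least $2k+10$.

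For $\pi_{j,a}>0$, let $\mu_{j,a}$ be the mean of $u$ after conditioning on $w_j=a$. If $\pi_{j,a}=0$, then $\widetilde{\mathbb E}[u\mathbf 1\{w_j=a\}]=0$ by Cauchy–Schwarz, so $\mu=\sum_a\pi_{j,a}\mu_{j,a}$. The unlikely pairs have total weight at most $\beta^2$, and no step of kind (ii) is available. Hence
$$\sum_a\pi_{j,a}\|\mu_{j,a}-\mu\|^2=\sum_a\pi_{j,a}\big(\|\mu_{j,a}\|^2-\|\mu\|^2\big)\le2\beta^2.$$

The $j$th column of $\Sigma$ is $\sum_a\pi_{j,a}\big(\frac{a-v_j}r-\mu_j\big)(\mu_{j,a}-\mu)$. By Cauchy–Schwarz, its squared norm is at most $2\beta^2\Sigma_{jj}$. Since $\mathrm{tr}\,\Sigma\le1$, the Frobenius norm of $\Sigma$ is at most $2\beta$.

Every value of $u_j$ with positive weight has $u_j^2\le1$, as one sees by conditioning on it. For an unconditioned coordinate, every likely value has $u_j^2\le\beta$. Summing over the unconditioned coordinates gives $\sum_j\widetilde{\mathbb E}u_j^4\le\beta+\beta^2$. The conditioned coordinates have variance zero. ∎

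From here on, $\widetilde{\mathbb E}$ is the pseudo-expectation at the end of Step 2. The next claim transfers its constraints from the observed examples to the clean ones.

**Claim 14** *Let $p_i=p_{\theta(X_i)}(\langle u,X_i\rangle)$. Then $\widetilde{\mathbb E}p_i\le1$. If $\|\widetilde X_i-X_i\|_q\le\delta_1$, then $\widetilde{\mathbb E}p_i\le\widetilde{\mathbb E}b_i$.*

**Proof** The function $1-p_i$ is a sum of squares, which proves the first statement.

For the second, let $\deg g\le k/2+1$. The weights $\widetilde{\mathbb E}[g^2\mathbf 1\{w_j=a\}]$ are nonnegative and sum over $a$ to $\widetilde{\mathbb E}g^2$. For $q^*<\infty$, Jensen's inequality gives
$$|\widetilde{\mathbb E}[g^2w_j]|^{q^*}\le(\widetilde{\mathbb E}g^2)^{q^*-1}\,\widetilde{\mathbb E}[g^2|w_j|^{q^*}].$$
Summing over $j$ and using (C2), we get $\|\widetilde{\mathbb E}[g^2w]\|_*\le\kappa\widetilde{\mathbb E}g^2$. For $q^*=\infty$, the same bound holds coordinate by coordinate. By Hölder's inequality,
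$$\widetilde{\mathbb E}\big[g^2\big(\delta_1\kappa-\langle w,\widetilde X_i-X_i\rangle\big)\big]\ge0.$$

Take $g=(1-b_i)h$ with $\deg h\le k/2$, and add (C3) multiplied by $h^2$. This yields
$$\widetilde{\mathbb E}\big[h^2(1-b_i)(\langle w,X_i\rangle-t)\big]\ge0.\tag{8}$$

The polynomial $-p_\theta$ is nonnegative on $[\theta,\infty)$, and $\langle u,X_i\rangle-\theta(X_i)=(\langle w,X_i\rangle-t)/r$. So $-p_i=S_0+(\langle w,X_i\rangle-t)S_1$, where $S_0,S_1$ are sums of squares of functions of degree at most $k/2$. Therefore
$$b_i-p_i=b_i(1-p_i)+(1-b_i)S_0+(1-b_i)(\langle w,X_i\rangle-t)S_1.$$
The first two terms are sums of squares, because $b_i$ and $1-b_i$ are their own squares. The third has nonnegative pseudo-expectation by (8). ∎

**Proof [Proof of Proposition 6]**

*Part (a).* Take the given $w$, and set $b_i=\mathbf 1\{\langle w,\widetilde X_i\rangle<t+\delta_1\kappa\}$. Evaluation at $(w,b)$ satisfies (C1)–(C4) with $M=\sum_ib_i$. The claim follows from (7), Hoeffding's inequality and a union bound over $G^n$.

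*Part (b).* By Hoeffding's inequality, the hypothesis of Claim 14 fails for at most a fraction $\tau+\varepsilon/2$ of the examples, except with probability $\zeta/3$. Since $\widetilde{\mathbb E}b_i\geq0$, Claim 14 and (C4) give
$$\frac1m\sum_i\widetilde{\mathbb E}p_i\le\hat\ell+\tau+\varepsilon/2.$$

Let $T_j=\mathbb E[\hat p_{\theta(X)}(j)H_j(\Pi X)]$, and let $\widehat T_j$ be the corresponding average over $X_1,\dots,X_m$. Since $|\hat p_\theta(j)|\le2$, we have $\mathbb E\|\widehat T_j-T_j\|^2\le8n^j/m$. By Markov's inequality, $\sum_{j\le k}\|\widehat T_j-T_j\|\le\varepsilon/2$ except with probability $\zeta/3$. This event does not involve $\widetilde{\mathbb E}$.

Cauchy–Schwarz gives $\|\widetilde{\mathbb E}u^{\otimes j}\|\le1$. So, by (6),
$$\widetilde{\mathbb E}F(u)\le\frac1m\sum_i\widetilde{\mathbb E}p_i+\varepsilon/2\le\hat\ell+\tau+\varepsilon.$$
By Claim 13 and $2\beta\le(\gamma/k)^2$, Lemma 12 applies and proves (b).

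*Part (c).* Consider a single draw $w=v+ru$ in Step 4. By Claim 13, $u$ has mean $\mu\in E$ and covariance $\mathrm{diag}(\Sigma)\preceq2\beta I$. Also, $\|u\|^2$ has mean $1$ and variance at most $2\beta$.

Let $u'$ be a unit vector of $E$ nearest to $u$. Then
$$\|u-u'\|\le2\|u-\Pi u\|+\big|\|u\|^2-1\big|.$$
Since $E$ has codimension at most one, $\mathbb E\|u-\Pi u\|^2\le2\beta$. It follows that
$$\mathbb E\|u-u'\|^2\le18\beta,\qquad\mathbb E(u'-\mu)(u'-\mu)^\top\preceq32\beta I=(\gamma^4/k^2)I.$$

Let $\mathcal B$ be the event that $L(v+ru',t)>L(\bar w,t)+96\gamma r$. If $\mathbb P[\mathcal B]\ge\gamma^2$, then the law of $u'$ given $\mathcal B$ satisfies the hypothesis of Lemma 12, but violates its second conclusion. Hence $\mathbb P[\mathcal B]<\gamma^2$. By Markov's inequality, we also have $\mathbb P[\|u-u'\|>\gamma]\le18\beta/\gamma^2\le\gamma^2$.

Outside these two events, $\|w\|\ge\sqrt{3/4}-\gamma\ge1/2$, and Lemma 3(c) gives $L(w,t)\le L(\bar w,t)+O(\gamma r)$.

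Finally, (C2) and Jensen's inequality give $\mathbb E\|w\|_*\le\kappa$. So each draw is accepted with probability at least $\gamma/2$, and some draw is accepted except with probability $e^{-5}$. Given acceptance, the two bad events have total probability at most $4\gamma$. For small $\gamma$, we have $e^{-5}+4\gamma\le1/10$. ∎

## Appendix C. Large Train Perturbations: Proof of Theorem 9

For $\rho\le\rho_0$, use Theorem 5 with $\gamma=1$. Let $\rho>\rho_0$, and let $A$ be as in Section 4. We may assume $\mathrm{OPT}\le1/100$, since otherwise any output is acceptable. Put $U=\mathrm{OPT}+\varepsilon$.

**Setup.** Apply Theorem 5 with $\gamma=1$ and with test radius $\delta_1$. Normalize the output to a unit vector $w_0$. By Lemma 3(a,b), $R(w^*,3\delta_1)\le\min(3\rho\,\mathrm{OPT},0.07)$. So with probability at least $4/5$,
$$R(w_0,\delta_1)\le\min(6\rho U,\ 0.15).$$

Let $s^*$ be the power of two in $[22\rho U,44\rho U)$. It lies in $[\varepsilon,\rho]$. By Lemma 3(b,d), we have $\langle w_0,w^*\rangle\ge1/2$, and every $s\ge s^*$ satisfies
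$$\|w_0-w^*\|\le s,\qquad\delta_1\|w_0\|_*\le s,\qquad\delta_1\|w^*\|_*\le s,\qquad L(w^*,0)\le s/\rho.\tag{9}$$

**Robust estimator.** Draw $m=\mathrm{poly}(n,\rho,1/\varepsilon)$ fresh examples. For each power of two $s\in[\varepsilon,\rho]$, let $w_s$ minimize the shifted hinge loss
$$\mathcal L_s(w)=\frac1m\sum_i\mathbf 1\{|\langle w_0,\widetilde X_i\rangle|\le14As\}\,\max\big(0,-\langle w,\widetilde X_i\rangle-s\big)$$
over the convex set $\{w:\|w\|\le1,\ \langle w,w_0\rangle\ge1/2,\ \delta_1\|w\|_*\le s\}$. Skip $s$ if this set is empty.

Following the selection rule of Lepski (1991), let $\hat s$ be the least $s$ such that $\angle(w_s,w_{s'})\le48s'/A$ for all $s'\ge s$. Output $w_{\hat s}$.

**Analysis.** Fix $s\ge s^*$. By (9), $w^*$ is feasible, and the $i$th term of $\mathcal L_s(w^*)$ is at most
$$Y_i=\mathbf 1\{|\langle w_0,X_i\rangle|\le15As\}\,\max(0,-\langle w^*,X_i\rangle).$$

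Split $w^*$ into its component along $w_0$ and an orthogonal component, which has norm at most $s$. This gives $\mathbb EY_i^2\le15As\big((15As)^2+s^2\big)$. Since $\mathbb P[Y_i>0]\le s/\rho$, Cauchy–Schwarz yields
$$\mathbb EY_i=O(A^{3/2}\rho^{-1/2}s^2)\le\tfrac12\rho^{-1/4}s^2.$$
Also $\mathrm{Var}(Y_i)\le1$. By Chebyshev's inequality, with high probability $\mathcal L_s(w_s)\le \mathcal L_s(w^*)\le\rho^{-1/4}s^2$.

An example with $\langle w_s,X_i\rangle<-3s$ and $|\langle w_0,X_i\rangle|\le13As$ contributes at least $s/m$ to $\mathcal L_s(w_s)$. Such examples therefore form a fraction at most $s\rho^{-1/4}$ of the sample. Intersections of a fixed slab with a halfspace have VC dimension $O(n)$, so uniform convergence gives (3) for $w_s$. For our choice of $m$, these statements hold for all $s\ge s^*$ at once with probability at least $9/10$.

Lemma 8 now gives $\angle(w_s,w^*)<24s/A$ for all $s\ge s^*$. Hence $s^*$ passes the selection rule, so $\hat s\le s^*$ and $\angle(w_{\hat s},w^*)\le72s^*/A$. Moreover, $\delta_2\|w_{\hat s}\|_*\le s^*/\rho$. By Lemma 3(a,d),
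$$R(w_{\hat s},\delta_2)\le\mathrm{OPT}+\frac{72s^*}{\pi A}+\frac{2s^*}\rho=O(\psi(\rho)U).$$
Running the algorithm with $\varepsilon/(C\rho)$ in place of $\varepsilon$, for a large absolute constant $C$, completes the proof. ∎
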